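\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{\bf The communication cost of efficiently integrating dependent Gaussian data sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by distributed analyses of several outcomes measured on the same participants, we ask how much $J$ dependent data sources must communicate to be integrated as efficiently as if their covariance were known. We study a Gaussian mean model with $N$ participants, $q$ parameters per source, and a covariance within operator norm $\rho$ of the identity, where $\rho$ is bounded away from one. Sources share parameters according to a known partition into sets of comparable size, each with at least three members. The source-specific estimates are published at no charge. With $B$ further bits, exchanged in any number of rounds, the minimax relative excess of the mean squared error over the oracle has order $\min\{\rho^2,\,Jq/N+J^2q/B\}$. With one round, the last term becomes $J^2q^2/B$. When the partition sets are large, $o(J^2q)$ bits give no asymptotic worst-case improvement over ignoring dependence. We also find the exact constant in a regime with one partition set, many parameters, weak dependence and $N\gg B$. The lower bounds follow from a sharp inequality for the Fisher information that an interactive protocol among any number of parties carries about a Gaussian covariance.
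\end{abstract}

\noindent{\it Keywords: Communication complexity, Fisher information, Generalized least squares, Meta-analysis, Minimax estimation.}

\section{Introduction}

Data integration is practical at scale largely because independent sources can be combined from their summaries. If each source reports an estimate and its covariance, the weighted combination is asymptotically as efficient as an analysis of the pooled records \citep{LZ,LLX}. The length of a source's report does not depend on how many other sources there are.

This paper is motivated by the extension of that approach to dependent sources by \cite{HS21,HS22} and \cite{Hector}. In the neuroimaging study of \cite{Hector}, the sources within a cohort are brain regions observed on the same participants. A fusion penalty selects the regions that share a parameter vector, and a meta-estimator combines them with weights that account for their dependence. The method is designed for a distributed system. Its weights, however, involve products of participant-level estimating functions from different sources, which no source can compute alone. We ask how much must be exchanged to obtain the efficiency that these weights promise, and whether an iterative algorithm can manage with less than a single report does.

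We answer both questions in a Gaussian mean model with $J$ sources, $q$ parameters per source, a well-conditioned covariance, and a known partition into sets of comparable size, each with at least three members. Suppose that $N\gtrsim Jq/\varepsilon$ and that $\varepsilon$ is small relative to the squared strength of dependence. Then, beyond the source-specific estimates, order $J^2q/\varepsilon$ bits are necessary and sufficient to come within a factor $1+\varepsilon$ of the oracle mean squared error. This has three aspects.
\begin{itemize}
\item[(i)] The average source must send a number of bits proportional to the number of sources. Interaction does not remove this factor.
\item[(ii)] Interaction does save a factor $q$. One-round protocols need order $J^2q^2/\varepsilon$ bits. The optimal protocol never forms a weight matrix.
\item[(iii)] When the partition sets are large, a budget of $o(J^2q)$ bits leaves the minimax risk asymptotically equal to that of working independence.
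\end{itemize}
The lower bounds hold although the partition is known, so they also constrain every fusion procedure that must learn it.

Most lower bounds for distributed estimation concern machines that hold different participants \citep{DJWZ,BGMNW,BHO,ACST}. There the data sets are independent given the parameter. Estimation from separately held coordinates of the same observations goes back to \cite{ZB}; see \cite{HA}. The closest work is that of \cite{HLPS}, who determine the optimal error, including its constant, when two interacting parties estimate one correlation. \cite{ST} study two-party testing of a vector of correlations, and \cite{RYMA} study covariance estimation by agents that report to a server. Dividing our sources into two coalitions and applying a two-party bound cannot give (i), because the protocol of Section~\ref{sec:impl} can be run between two coalitions with $O(Jq/\varepsilon)$ bits. We instead prove an information inequality that charges all pairs of sources at once. To our knowledge, neither this inequality nor the resulting minimax rates have appeared before.

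Section~\ref{sec:setup} defines the model and the protocols. Section~\ref{sec:theory} states the main results. Section~\ref{sec:impl} describes the optimal protocols and extends one of them to general estimating functions. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendices.

\section{Distributed Integration of Dependent Data Sources}\label{sec:setup}

\subsection{Notation and Problem Setup}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $S^+$ for the Moore--Penrose inverse. Logarithms are natural. Let $p=Jq$. A vector $u\in\mathbb R^p$ has blocks $u_j\in\mathbb R^q$, and a $p\times p$ matrix $\Sigma$ has $q\times q$ blocks $\Sigma_{jl}$.

Consider one study with $N\ge2$ independent participants,
\[
Y_i\sim\mathcal N(\beta,\Sigma),\qquad \beta=\Pi\theta,\qquad i=1,\ldots,N.
\]
Source $j$ holds the blocks $Y_{1j},\ldots,Y_{Nj}$. The matrix $\Pi$ encodes a known partition $\{\mathcal P_g\}_{g=1}^G$ of the sources, so that $\beta_j=\theta_g$ for $j\in\mathcal P_g$. The parameter $\theta$ ranges over $\mathbb R^d$, where $d=Gq$. Let $m_j$ be the size of the set containing $j$, and let $m=\min_jm_j$. We assume that, for a constant $\kappa$,
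\begin{equation}\label{balance}
m\ge3,\qquad \max_jm_j\le\kappa m.
\end{equation}
The covariance is an unknown member of
\[
\mathcal S_\rho=\{\Sigma=\Sigma^\top:\ \Sigma_{jj}=I_q\text{ for all }j,\ \|\Sigma-I_p\|\le\rho\},\qquad 0<\rho<1.
\]
Thus the covariance within each source is known, and only the dependence between sources has to be learned. Let $\widehat\beta_{or}$ be the generalized least squares estimator that uses the true $\Sigma$. The \emph{risk} of an estimator is its relative mean squared error,
\[
E|\widehat\beta-\beta|^2\big/E|\widehat\beta_{or}-\beta|^2.
\]

\subsection{Communication Between Data Sources}

The source-specific estimates $\bar Y_1,\ldots,\bar Y_J$ are made public, exactly and at no charge. So is an unlimited supply of random numbers independent of the data, called the public coin. The sources then write bits on a public board. At each step, the public information determines whether to stop and, if not, which source writes next. That source chooses its bit from its own data, the public information and, if it wishes, private random numbers. The final content $T$ of the board is the \emph{transcript}, and $|T|$ is its length. The estimator is a function of $T$, $\bar Y$ and the coin. All rules are measurable. This model covers iterative algorithms run through a coordinating node, since their messages can be copied to the board.

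A protocol has \emph{one round} if each source writes one word of a prefix-free code, chosen from its own data and the random numbers, without seeing the other estimates or messages. The \emph{cost} of a protocol is the supremum of $E|T|$ over $\theta\in\mathbb R^d$ and $\Sigma\in\mathcal S_\rho$. For $B>0$, let $\cR(B)$ be the infimum of the worst-case risk over protocols of cost at most $B$. Let $\cR_1(B)$ be the same infimum over one-round protocols.

\subsection{The Oracle and Working Independence Estimators}

Put $U=\Pi(\Pi^\top\Pi)^{-1/2}$, $P=I_p-UU^\top$ and $\vartheta=\sqrt N(\Pi^\top\Pi)^{1/2}\theta$. Every source can multiply its data by the same orthogonal $N\times N$ matrix with first row $N^{-1/2}(1,\ldots,1)$. The data are therefore equivalent to the independent vectors
\[
y=\sqrt N\,\bar Y\sim\mathcal N(U\vartheta,\Sigma),\qquad X_1,\ldots,X_{N-1}\sim\mathcal N(0,\Sigma),
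\]
where $y$ is public and source $j$ holds the blocks $X_{ij}$. Define
\[
w=Py,\qquad S=P\Sigma P,\qquad u^*=S^+w.
\]
The oracle estimator of $\vartheta$ is the residual from regressing $U^\top y$ on $w$:
\begin{equation}\label{oracle}
\widehat\vartheta_{or}=U^\top(y-\Sigma u^*),\qquad
V:=\Cov(\widehat\vartheta_{or})=U^\top\Sigma U-U^\top\Sigma S^+\Sigma U=(U^\top\Sigma^{-1}U)^{-1}.
\end{equation}
It is unbiased and independent of $w$. Projecting $\widehat\beta$ on the range of $\Pi$ cannot increase its error. We may thus take $\widehat\beta=U\widehat\vartheta/\sqrt N$, and the risk is $E|\widehat\vartheta-\vartheta|^2/\tr V$.

The working independence estimator $U^\top y$ averages the estimates within each set and uses no bits. Since $\Sigma+(1-\rho^2)\Sigma^{-1}\preceq2I$, we have
\[
U^\top\Sigma U\preceq2I-(1-\rho^2)V^{-1}\preceq V/(1-\rho^2).
\]
This is the matrix Kantorovich inequality \citep{MO}. Hence working independence has risk at most $1/(1-\rho^2)$, and
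\begin{equation}\label{kant}
\cR(B)\le\cR_1(B)\le1/(1-\rho^2).
\end{equation}

\section{Minimax Properties}\label{sec:theory}

The first theorem determines the excess risk for all values of $J$, $q$, $N$ and $B$, with no logarithmic gap.

\begin{theorem}\label{thm:rate}
Suppose \eqref{balance} holds and $0<\rho\le\rho_0<1$. Then
\[
\cR(B)-1\asymp\min\Big\{\rho^2,\ \frac{Jq}{N}+\frac{J^2q}{B}\Big\},\qquad
\cR_1(B)-1\asymp\min\Big\{\rho^2,\ \frac{Jq}{N}+\frac{J^2q^2}{B}\Big\},
\]
where the implied constants depend only on $\kappa$ and $\rho_0$.
\end{theorem}

The term $Jq/N$ is the familiar loss from using an estimated dispersion matrix \citep{Rao}. The two terms in $\cR(B)$ balance at $B=JN$. Thus a bounded number of bits per participant and source gives the centralized rate, although each of those records has $q$ coordinates. In one round, the same accuracy requires order $q$ bits per participant and source, provided $Jq/N$ is small relative to $\rho^2$.

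Next, we show that a smaller budget recovers asymptotically none of the worst-case efficiency lost by ignoring dependence.

\begin{theorem}\label{thm:none}
Fix $\rho\in(0,1)$ and $\kappa$, and consider problems satisfying \eqref{balance} with $m\to\infty$. If $\min\{N/(Jq),\,B/(J^2q)\}\to0$, then
\[
\cR(B)\to1/(1-\rho^2).
\]
The same limit holds for $\cR_1(B)$ if $\min\{N/(Jq),\,B/(J^2q^2)\}\to0$. In both cases working independence is asymptotically minimax.
\end{theorem}

The limit is arbitrarily large for $\rho$ near one. By Theorem~\ref{thm:rate}, the minimax risk tends to one if the corresponding minimum tends to infinity. In the following regime we can identify the constant as well.

\begin{theorem}\label{thm:const}
Let $G=1$ and $J\ge3$, with $J$ fixed or varying. Suppose $q\to\infty$, $\rho\to0$, $J^2q/B=o(\rho^2)$ and $N/B\to\infty$. Then
\[
\cR(B)-1=\{1+o(1)\}\,\frac{(J-1)^2q}{2B\log2}.
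\]
\end{theorem}

The three lower bounds rest on one inequality. Let $X=(X_1,\ldots,X_n)$ be a sample from $\mathcal N(0,\Sigma)$, divided among the sources as above. Let $T$ be the transcript of a protocol whose only inputs are $X$ and private random numbers. We will obtain such protocols by fixing $y$ and the coin. For a symmetric matrix $\Delta$, the Fisher information of $T$ in direction $\Delta$ is
\[
\cI(\Delta)=\sum_{t:\,\Pr_\Sigma(T=t)>0}\frac{\big\{\partial_s\Pr_{\Sigma+s\Delta}(T=t)\big|_{s=0}\big\}^2}{\Pr_\Sigma(T=t)}.
\]
We write $I(\cdot\,;\cdot)$ for mutual information.

\begin{theorem}\label{thm:info}
Let $J\ge2$, $\Sigma\succeq\lambda I_p$ with $\lambda>0$, and $E|T|<\infty$. There are numbers $h_1,\ldots,h_J\ge0$ with
\[
\sum_jh_j\le I(X;T)\le E|T|\log2
\]
for which the following statements hold.

\noindent(a) For every symmetric $\Delta$ with zero diagonal blocks,
\[
\cI(\Delta)\le\frac{2}{\lambda^2}\sum_{j<l}\|\Delta_{jl}\|^2(h_j+h_l),\qquad\text{and also}\qquad \cI(\Delta)\le\frac{n\|\Delta\|_F^2}{2\lambda^2}.
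\]

\noindent(b) Suppose the protocol has one round. There are $q\times q$ matrices $K_l\succeq0$ with $\tr K_l\le\min(2h_l,nq)$, where $K_l$ depends on the protocol only through the rule of source $l$, such that
\[
\cI(\Delta)\le\frac{2|a|^2}{\lambda^2}\sum_lv_l^\top K_lv_l
\]
whenever $a,v\in\mathbb R^p$ and $\Delta$ is $av^\top+va^\top$ with its diagonal blocks set to zero.
\end{theorem}

The first bound in (a) does not depend on $n$ or on the number of rounds. For $J=2$ and $q=1$ it recovers the bound of \cite{HLPS}, which they derive from a strong data processing inequality. \cite{GSTW} prove a related two-party estimate by martingale methods. Our proof uses a conditional variance decomposition and a determinant inequality, both of which apply to any number of parties. The reduction to independent inputs through common randomness follows \cite{HLPS}. The passage from Fisher information to minimax risk uses the van Trees argument \citep{GL}, as in \cite{BHO}.

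The proofs of the lower bounds use the budget only through $I(X;T\mid y,\text{coin})\le B\log2$. They therefore also bound from below the information that the transcript of an efficient protocol discloses about the participant-level residuals.

\section{Implementation}\label{sec:impl}

\subsection{The Iterative Meta-Estimator}

By \eqref{oracle}, the oracle estimate requires the solution of one linear system, $Su=w$. We solve it with noisy matrix--vector products. The ingredients are standard in stochastic optimization: unbiased rounding \citep{QSGD} and geometrically increasing batches \citep{FS}.

For real $x$, let $\langle x\rangle$ be the integer part of $x$ plus a fresh uniform variable on $[0,1)$ from the coin. Given $x$, it has mean $x$, variance at most $1/4$ and mean absolute value $|x|$. Vectors are rounded coordinatewise. An integer $k$ is written with $|k|+2$ bits, using a sign bit and a unary code.

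Given a public $u\ne0$ and $n\ge p$ unused vectors $X_i$, the following subroutine returns a public estimate $z$ of $\Sigma u$. For $u=0$ it returns $0$.
\begin{enumerate}
\item Each source $l$ with $u_l\ne0$ writes $k_{il}=\langle u_l^\top X_{il}/|u_l|\rangle$ for every $i$ in the batch. All sources form $x_i=\sum_l|u_l|k_{il}$.
\item Each source $j$ computes its block of $\widetilde z=n^{-1}\sum_ix_iX_i$ and writes $\langle\sqrt n\,\widetilde z_j/|u|\rangle$. Multiplying by $|u|/\sqrt n$ gives $z_j$.
\end{enumerate}
Set $\gamma=(1+\rho_0^2)/2$ and $n_t=\lceil112\,p\,\gamma^{-t}/(1-\rho_0^2)\rceil$. Starting from $u^{(0)}=0$, let $z^{(t)}$ be the output for $u^{(t)}$ with batch size $n_t$, and define
\begin{equation}\label{iter}
u^{(t+1)}=u^{(t)}+w-Pz^{(t)}\quad(0\le t<t_*),\qquad \widehat\vartheta=U^\top\big(y-z^{(t_*)}\big).
\end{equation}

In the \emph{one-round version}, the sources write two independent roundings $X_i'$ and $X_i''$ of every vector used. The coordinator then runs \eqref{iter} alone, with $z=n^{-1}\sum_i(u^\top X_i')X_i''$.

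\begin{proposition}\label{prop:alg}
Suppose $J\ge3$, $\|\Sigma-I_p\|\le\rho_0<1$ and $n_+:=\sum_{t\le t_*}n_t\le N-1$. The diagonal blocks of $\Sigma$ and the partition may be arbitrary. Both versions satisfy
\[
\big\|E(u^{(t)}-u^*)(u^{(t)}-u^*)^\top\big\|\le\frac{\gamma^t}{1-\rho_0}\qquad(t\le t_*),
\]
and have risk at most $1+5\gamma^{t_*}/(1-\rho_0)^2$. The expected number of bits is at most $8Jn_+$ for the interactive version and $8Jqn_+$ for the one-round version.
\end{proposition}

For fixed $\rho_0$, excess risk $\varepsilon$ is thus reached with $O(1+\log(1/\varepsilon))$ rounds and $O(J^2q/\varepsilon)$ bits. To attain the constant in Theorem~\ref{thm:const}, we replace the last product by a step in which each source names participants with extreme values. That device is due to \cite{HSh}, and the details are in Appendix~\ref{app:const}.

\subsection{General Estimating Functions}

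The protocol also applies to non-Gaussian data and nonlinear models. Suppose source $j$ publishes an estimator $\widetilde\beta_j$, obtained for example from a quadratic inference function, and holds estimated influence vectors $\widehat\varphi_{ij}\in\mathbb R^q$. With standard normal multipliers $g_{ki}$ from the coin, run the interactive protocol on
\[
y=\sqrt N\,\widetilde\beta,\qquad X_k=N^{-1/2}\sum_{i=1}^Ng_{ki}\widehat\varphi_i.
\]
Each source can compute its own block of $X_k$.

\begin{corollary}\label{cor}
Fix $J\ge3$, $q$, the partition and $\varepsilon\in(0,1)$, and let $N\to\infty$. Suppose $\sqrt N(\widetilde\beta-\Pi\theta)\to\mathcal N(0,\Sigma)$ in distribution and $\widehat\Sigma=N^{-1}\sum_i\widehat\varphi_i\widehat\varphi_i^\top\to\Sigma$ in probability, where $\|\Sigma-I_p\|\le\rho_0<1$. For a suitable $t_*$, $\sqrt N(\widehat\beta-\Pi\theta)$ converges in distribution to a vector with mean squared norm at most $(1+\varepsilon)\tr V$. With probability tending to one, the expected number of bits given the data is at most $CJ^2q/\varepsilon$, where $C$ depends only on $\rho_0$.
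\end{corollary}

\section{Discussion}\label{sec:disc}

In the model studied here, the efficiency gained from dependence requires reports that grow linearly with the number of sources. This cost is modest for a few brain regions and substantial for a fine parcellation. When entire parameter vectors are integrated, iteration reduces it by the length of those vectors, because each source needs to describe its records in only one direction per round.

The lower bounds are worst-case statements over unstructured covariances. Known structure, such as sparsity or spatial decay, may reduce the cost. We have not optimized the dependence on $\rho_0$, and the exact constant is established only under the conditions of Theorem~\ref{thm:const}. Our upper bounds take the partition as given. The communication needed to learn it at the smallest possible separation remains open, as does the least number of rounds that achieves the saving of a factor $q$.

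\appendix
\section{Appendices}

We use two standard facts. First, the Gaussian Poincar\'e inequality states that a $c$-Lipschitz function of a Gaussian vector with covariance at most $s^2I$ has variance at most $c^2s^2$. Second, an $a\times b$ matrix of independent standard normal entries has expected operator norm at most $\sqrt a+\sqrt b$ \citep{DS}.

\subsection{Proof of Theorem~\ref{thm:info}}

Write $X_i=F_i+\sqrt\lambda Z_i$ with independent $F_i\sim\mathcal N(0,\Sigma-\lambda I)$ and $Z_i\sim\mathcal N(0,I)$. Let $Z^j\in\mathbb R^{nq}$ stack the $j$th blocks of the $Z_i$, and put $\Gamma_{jl}=I_n\otimes\Delta_{jl}$. Replacing $\Sigma$ by $\Sigma+s\Delta$ is the same as replacing the covariance of $Z_i$ by $I+s\Delta/\lambda$. Since the diagonal blocks of $\Delta$ vanish, the score of this change at $s=0$ is $W/\lambda$, where
\[
W=\sum_{j<l}Z^{j\top}\Gamma_{jl}Z^l,\qquad EW^2=\sum_{j<l}\|\Gamma_{jl}\|_F^2=n\|\Delta\|_F^2/2.
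\]
Therefore
\begin{equation}\label{score}
\lambda^2\cI(\Delta)=E\{E(W\mid T)^2\}\le E\{E(W\mid T,F)^2\}=EW^2-E\Var(W\mid T,F).
\end{equation}
This proves the second bound in (a).

Define $h_j=I(Z^j;T\mid F)$. The $Z^j$ are independent given $F$, and $F\to X\to T$ is a Markov chain. Hence $\sum_jh_j\le I(Z;T\mid F)\le I(X;T)$. The possible transcripts form a prefix-free set, so the entropy of $T$, and with it $I(X;T)$, is at most $E|T|\log2$.

For each $t$, $\Pr(T=t\mid X)$ is a product of $J$ factors, each depending on the data of one source. Thus $Z^1,\ldots,Z^J$ are independent given $(T,F)$. Let $\mu_j$ and $C_j\succ0$ be their conditional means and covariances. We have $E(|\mu_j|^2+\tr C_j)=nq$. The Gaussian law maximizes entropy for a given covariance, so
\begin{equation}\label{logdet}
h_j\ge\tfrac12E\big(|\mu_j|^2+\tr C_j-nq-\log\det C_j\big)=-\tfrac12E\log\det C_j.
\end{equation}

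\emph{Part (a).} Expand $W$ in the centered vectors $Z^j-\mu_j$. By conditional independence, the bilinear terms are conditionally uncorrelated with each other and with the linear terms. Hence
\begin{equation}\label{hoeff}
\Var(W\mid T,F)\ge\sum_{j<l}\tr(C_j\Gamma_{jl}C_l\Gamma_{jl}^\top).
\end{equation}
Fix $j<l$. Rotate $Z^j$ and $Z^l$ by nonrandom orthogonal matrices so that $\Gamma_{jl}$ is diagonal, with entries $0\le e_i\le\|\Delta_{jl}\|$. Write $C_j=Q^\top Q$ and $C_l=\widetilde Q\widetilde Q^\top$, with both $Q$ and $\widetilde Q$ upper triangular. Then $Q\Gamma_{jl}\widetilde Q$ is upper triangular. Using $x\ge1+\log x$,
\[
\tr(C_j\Gamma_{jl}C_l\Gamma_{jl}^\top)=\|Q\Gamma_{jl}\widetilde Q\|_F^2\ge\sum_ie_i^2Q_{ii}^2\widetilde Q_{ii}^2\ge\sum_ie_i^2\big(1+\log Q_{ii}^2+\log\widetilde Q_{ii}^2\big).
\]
Since $EQ_{ii}^2\le E(C_j)_{ii}\le1$, Jensen's inequality gives $E\log Q_{ii}^2\le0$ for each $i$. By \eqref{logdet}, the sum of these nonpositive numbers is at least $-2h_j$. The same holds for $\widetilde Q$ and $h_l$. Consequently
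\[
E\tr(C_j\Gamma_{jl}C_l\Gamma_{jl}^\top)\ge\|\Gamma_{jl}\|_F^2-2\|\Delta_{jl}\|^2(h_j+h_l).
\]
Substitution in \eqref{hoeff} and \eqref{score} proves (a).

\emph{Part (b).} Now $\mu_l=E(Z^l\mid T_l,F)$, where $T_l$ is the message of source $l$. Given $F$, the $\mu_l$ are independent and centered, with covariance at most $I$. Regard $\mu_l$ as an $n\times q$ matrix and set $K_l=E\mu_l^\top\mu_l$. Then $\tr K_l=nq-E\tr C_l$. This is at most $nq$, and also at most $-E\log\det C_l\le2h_l$. We have
\[
E(W\mid T,F)=\sum_{j<l}\big\{(\mu_ja_j)^\top\mu_lv_l+(\mu_la_l)^\top\mu_jv_j\big\},
\]
and the terms for different pairs are uncorrelated. For $j\ne l$, conditioning on $F$ and $\mu_l$ gives $E\{(\mu_ja_j)^\top\mu_lv_l\}^2\le|a_j|^2v_l^\top K_lv_l$. Apply $(x+x')^2\le2x^2+2x'^2$, sum over pairs and use \eqref{score}. \qed

\subsection{A General Lower Bound}

We keep the constants explicit in the next proposition so that it yields all three lower bounds.

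\begin{proposition}\label{prop:low}
Assume \eqref{balance}. Let $\delta>0$, $L\ge1$ and $R>1$, and suppose that
\[
\bar\rho:=\delta(1+19L/\sqrt m)\le\rho.
\]
Put $\eta=2\bar\rho/(2+\sqrt m)$ and $\pi_R=E\{\Xi\,1(\Xi>R^2)\}$, where $\Xi\sim(1+\eta)\chi^2_q/q$. Let $\omega=4\kappa$; if $G=1$, one may instead take $\omega=(1+2/\sqrt q)^2$. Consider a protocol of cost at most $B$, and let $\Lambda$ be any one of
\begin{equation}\label{Lambda}
2\omega R^2q(1-1/J)^2B\log2,\qquad 2R^2Np,\qquad 8B\log2,
\end{equation}
the last being allowed only for a one-round protocol. If
\[
\ell:=\frac{(1-L^{-2})\,\big\{1-\frac{1+1/q}{Gm}\big\}\,\big\{(1-\eta)(1-G/J)-\pi_R\big\}}
{(1+1/L)\sqrt{1+\eta}\,/\delta+\big(3R/\sqrt J+\sqrt\Lambda/p\big)/(1-\bar\rho)}-\frac{\bar\rho\,\eta}{\sqrt{1-\eta}}
\]
is positive, then $\ell<1$ and the worst-case risk of the protocol is at least $1/(1-\ell^2)$.
\end{proposition}

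\begin{proof}
Let $r_*$ be the worst-case risk, which we may assume finite. Put $\lambda=1-\bar\rho$. Write $U_r$ for the $r$th column of $U$ and $U_{rj}\in\mathbb R^q$ for its $j$th block. Then
\begin{equation}\label{Ublocks}
\sum_j|U_{rj}|^2=1,\qquad\sum_{r=1}^dU_{rj}U_{rj}^\top=I_q/m_j.
\end{equation}

\emph{Step 1: the prior.} Let $M$ be a $p\times d$ matrix of independent $\mathcal N(0,s^2)$ entries, with $s=\delta/\sqrt p$. Let $D$ be the block diagonal part of $UM^\top+MU^\top$, and set
\[
A=UM^\top+MU^\top-D,\qquad\Sigma=I_p+A.
\]
By \eqref{Ublocks}, $\|D\|\le2\|M\|/\sqrt m$. Write $M=PM+UU^\top M$ and note that $UM^\top P+PMU^\top$ has norm $\|PM\|$. This gives
\[
\|A\|\le\nu(M):=(1+2/\sqrt m)\|M\|+2\|U^\top M\|.
\]
The norm $\nu$ is $5$-Lipschitz for $\|\cdot\|_F$, so $\Var\nu\le25s^2$. Since $d/p\le1/m$,
\[
E\nu\le\delta\{(1+2/\sqrt m)(1+1/\sqrt m)+4/\sqrt m\}\le\delta(1+9/\sqrt m).
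\]
Define the cutoff $\psi(M)=\min\{1,(\bar\rho-\nu(M))_+/(5Ls)\}$. It has compact support and is $1/(Ls)$-Lipschitz. As $s\le\delta/\sqrt m$, we have $\bar\rho-5Ls-E\nu\ge5Ls$. Chebyshev's inequality then gives $E\psi\ge1-L^{-2}$.

On the event $\{\nu\le\bar\rho\}$ we have $\Sigma\in\mathcal S_\rho$, $\Sigma\succeq\lambda I$ and $\|D\|\le\eta$. Because $S=P-PDP$, on this event
\begin{equation}\label{Sbounds}
(1-\eta)P\preceq S\preceq(1+\eta)P.
\end{equation}
Independently of $M$, draw $\vartheta\sim\mathcal N(0,\tau^2I_d)$. Then draw the data and run the protocol. We write $\bar E$ for expectation restricted to $\{\nu\le\bar\rho\}$, without renormalization. For a random $d$-vector $f$, put $\|f\|_*^2=d^{-1}\bar E|f|^2$. In this proof, $o(1)$ refers to $\tau\to\infty$ with everything else fixed, and is uniform in $M$ on that event.

\emph{Step 2: reduction to a linear target.} Given $M$ and all public information, $\vartheta$ is normal with mean $(I+V/\tau^2)^{-1}\widehat\vartheta_{or}$ and covariance $V+o(1)$. Given $M$, the difference between this mean and $\widehat\vartheta_{or}$ is centered with covariance $V^2(V+\tau^2I)^{-1}=o(1)$. Hence
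\[
E\big(|\widehat\vartheta-\widehat\vartheta_{or}|^2\mid M\big)\le(r_*-1)\tr V+o(1).
\]
Set
\[
\widehat f=U^\top y-\widehat\vartheta,\qquad f^*=U^\top y-\widehat\vartheta_{or}=U^\top AS^+w,\qquad f=U^\top Aw,
\]
and $\bar V=d^{-1}\bar E\tr V$. By \eqref{Sbounds}, $(S^+-P)w$ has conditional covariance at most $\eta^2(1-\eta)^{-1}I$. Therefore
\begin{equation}\label{reduce}
\|\widehat f-f^*\|_*^2\le(r_*-1)\bar V+o(1),\qquad\|f^*-f\|_*\le\bar\rho\,\eta/\sqrt{1-\eta}.
\end{equation}

\emph{Step 3: directions that depend on the published estimates.} Let $v_j$ be the projection of $w_j$ on the centered ball of radius $b=R\sqrt{q(1-1/J)}$, and let $v\in\mathbb R^p$ have blocks $v_j$. The map $w\mapsto v$ is odd and $1$-Lipschitz. By \eqref{Sbounds} and the Poincar\'e inequality,
\begin{equation}\label{vcov}
E(vv^\top\mid M)\preceq(1+\eta)I.
\end{equation}
Let $\partial_r$ denote differentiation of the $r$th column $M_r$ of $M$ in direction $v$, with $y$, $T$ and the coin held fixed. Then
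\[
\partial_r\Sigma=\Delta_r:=U_rv^\top+vU_r^\top-D_r,
\]
where $D_r$ is the block diagonal part of $U_rv^\top+vU_r^\top$. Since $U^\top w=0$,
\[
\partial_rf_r=U_r^\top\Delta_rw=v^\top w-\sum_j\big\{|U_{rj}|^2v_j^\top w_j+(U_{rj}^\top v_j)(U_{rj}^\top w_j)\big\}.
\]
Averaging over $r$ with \eqref{Ublocks} gives
\[
\frac1d\sum_r\partial_rf_r=\sum_j\Big(1-\frac{q+1}{d\,m_j}\Big)v_j^\top w_j\ge\Big(1-\frac{1+1/q}{Gm}\Big)\sum_j|w_j|^21(|w_j|\le b).
\]
Given $M$, we have $E|w|^2\ge(1-\eta)(p-d)$ and $\Cov(w_j)\preceq(1+\eta)(1-1/J)I_q$. The second bound implies $E\{|w_j|^21(|w_j|>b)\mid M\}\le q\pi_R$. Thus
\begin{equation}\label{signal}
\frac1d\sum_r\bar E(\psi\,\partial_rf_r)\ge p\,(1-L^{-2})\Big(1-\frac{1+1/q}{Gm}\Big)\big\{(1-\eta)(1-G/J)-\pi_R\big\}.
\end{equation}

\emph{Step 4: integration by parts.} Given the coin, the joint density of $(M,y,T)$ is the product of the Gaussian density of $M$, the density of $y$ given $M$, and the probability of $T$ given $(y,M)$. Let $\sigma_{1r}$, $\sigma_{2r}$ and $\sigma_{3r}$ be $\partial_r$ of the logarithms of these three factors, and let $\sigma_{0r}=\partial_r\psi$. The third factor is smooth in $M$, and is either zero for all $M$ or positive for all $M$.

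With $y$, $T$ and the coin fixed, both $v$ and $\widehat f$ are constants. The product of $\psi(f_r-\widehat f_r)$ and the joint density is then Lipschitz with compact support in $M$, so its derivative $\partial_r$ integrates to zero. Integrating over the remaining variables, which the square-integrability bounds of Step 5 justify, we get
\[
\bar E(\psi\,\partial_rf_r)=\bar E\big[(\widehat f_r-f_r)\{\sigma_{0r}+\psi(\sigma_{1r}+\sigma_{2r}+\sigma_{3r})\}\big].
\]
By the Cauchy--Schwarz and triangle inequalities,
\begin{equation}\label{vt}
\frac1d\sum_r\bar E(\psi\,\partial_rf_r)\le\|\widehat f-f\|_*\big(\|\sigma_0\|_*+\|\sigma_1\|_*+\|\sigma_2\|_*+\|\sigma_3\|_*\big).
\end{equation}

\emph{Step 5: the four scores.} We have $|\sigma_{0r}|\le|v|/(Ls)$ and $\sigma_{1r}=-v^\top M_r/s^2$. By \eqref{vcov},
\begin{equation}\label{s01}
\|\sigma_0\|_*+\|\sigma_1\|_*\le(1+1/L)\sqrt{(1+\eta)p}\,/s=(1+1/L)\sqrt{1+\eta}\;p/\delta.
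\end{equation}

Next let $\Omega=(\Sigma+\tau^2UU^\top)^{-1}\preceq I/\lambda$. Given $M$, the vector $x=\Omega y$ is $\mathcal N(0,\Omega)$, and
\begin{align*}
\sigma_{2r}&=\tfrac12\{x^\top\Delta_rx-\tr(\Omega\Delta_r)\}\\
&=\big\{(U_r^\top x)(v^\top x)-U_r^\top\Omega v\big\}-\sum_j\big\{(U_{rj}^\top x_j)(v_j^\top x_j)-U_{rj}^\top\Omega_{jj}v_j\big\}.
\end{align*}
The first bracket is $o(1)$ in $L^2$, because $U_r^\top\Omega U_r\le\tau^{-2}$ and $v$ is bounded. Use $|v_j|\le b$ and the fact that $E|\zeta|^4\le3(E|\zeta|^2)^2$ for a centered Gaussian vector $\zeta$. The $j$th summand then has $L^2$ norm at most $(\sqrt{3q}+1)b|U_{rj}|/\lambda$. Since $\sum_j|U_{rj}|\le\sqrt J$,
\begin{equation}\label{s2}
\|\sigma_2\|_*\le3Rp/(\lambda\sqrt J)+o(1).
\end{equation}

Finally, we claim that
\begin{equation}\label{s3}
\|\sigma_3\|_*^2\le\Lambda/\lambda^2+o(1).
\end{equation}
Given $M$, $y$ and the coin, $T$ is the transcript of a protocol on $X$, and the conditional mean of $\sigma_{3r}^2$ is $\cI(\Delta_r)$. Theorem~\ref{thm:info} applies conditionally, and $\bar E\sum_jh_j\le B\log2$. We treat the three choices in \eqref{Lambda} in turn.

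For the first, we show that for $j\neq l$
\begin{equation}\label{pair}
\frac1d\sum_r\|(\Delta_r)_{jl}\|^2\le\omega b^2/J.
\end{equation}
Here $(\Delta_r)_{jl}=U_{rj}v_l^\top+v_jU_{rl}^\top$, whose squared norm is at most $2b^2(|U_{rj}|^2+|U_{rl}|^2)$. By \eqref{Ublocks} and \eqref{balance}, the average over $r$ is at most $4b^2/(Gm)\le4\kappa b^2/J$. If $G=1$, then $\sqrt J\,U_{rj}$ is the $r$th coordinate vector of $\mathbb R^q$. Remove the $r$th coordinates $v_{j,r}$ and $v_{l,r}$ from $v_j$ and $v_l$. The two remaining rank-one terms have orthogonal row spaces and orthogonal column spaces, so
\[
\sqrt J\,\|(\Delta_r)_{jl}\|\le b+|v_{j,r}|+|v_{l,r}|.
\]
The root mean square of the right side over $r$ is at most $b(1+2/\sqrt q)$. This proves \eqref{pair}. Since $\sum_{j<l}(h_j+h_l)=(J-1)\sum_jh_j$, the first bound of Theorem~\ref{thm:info}(a) gives \eqref{s3}.

For the second choice, use $\|\Delta_r\|_F\le2|v|\le2R\sqrt p$ in the second bound of Theorem~\ref{thm:info}(a).

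For the third, note that $v_l$ is $w_l$ times a number in $[0,1]$. Theorem~\ref{thm:info}(b) therefore gives $\cI(\Delta_r)\le2\lambda^{-2}\sum_lw_l^\top K_lw_l$. In a one-round protocol, $K_l$ is a function of $M$, $y_l$ and the coin, and $\|K_l\|\le Nq$. Given $M$, the pair $(w_l,y_l)$ is centered Gaussian. Its cross-covariance does not depend on $\tau$, whereas $\Cov(y_l)\succeq\tau^2I_q/J$. Thus $E(w_l\mid y_l,M)=o(1)$ in $L^2$, and $\Cov(w_l\mid y_l,M)\preceq2I_q$. It follows that
\[
\bar E\sum_lw_l^\top K_lw_l\le2\bar E\sum_l\tr K_l+o(1)\le4B\log2+o(1),
\]
which proves \eqref{s3} in this case too.

\emph{Step 6: conclusion.} Combining \eqref{reduce}--\eqref{s3} gives $\|\widehat f-f^*\|_*\ge\ell-o(1)$. Hence $(r_*-1)\bar V\ge\ell^2$. The same argument applies to the silent protocol with $\widehat\vartheta=U^\top y$, for which $\widehat f=0$. So $\|f^*\|_*\ge\ell$. By the symmetry $M\mapsto-M$, we have $\bar E\tr(U^\top AU)=0$. Then \eqref{oracle} yields
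\[
0<\bar V=d^{-1}\bar E\tr(U^\top\Sigma U)-\|f^*\|_*^2\le1-\ell^2.
\]
Therefore $r_*-1\ge\ell^2/(1-\ell^2)$.
\end{proof}

\subsection{Lower Bounds in Theorems~\ref{thm:rate}--\ref{thm:const}}

We apply Proposition~\ref{prop:low} three times. Note that $\pi_R\le E\Xi^2/R^2\le12/R^2$ and $G/J\le1/m$.

\emph{Theorem~\ref{thm:rate}.} Take $L=2$, $R=10$, $\omega=4\kappa$, the smallest allowed $\Lambda$, and $\delta=10^{-5}\min(\rho,\,p/\sqrt\Lambda)$. Then $\eta\le\bar\rho\le23\delta\le\rho$. The first fraction in $\ell$ has numerator at least $1/10$ and denominator at most $2/\delta$. The subtracted term is at most $600\delta^2$. Hence $\ell\ge\delta/40$, and the excess risk is at least $(\delta/40)^2$. Finally, $p^2/\Lambda$ is at least a constant depending on $\kappa$ times $\max(Jq/N,\,J^2q/B)$. For one-round protocols it is also at least $J^2q^2/(8B\log2)$.

\emph{Theorem~\ref{thm:none}.} Fix $\delta<\rho$, $L>1$ and $R\ge4$. Take $\omega=4\kappa$ and the smallest allowed $\Lambda$. The hypotheses give $\bar\rho\to\delta$, $\eta\to0$, $J\to\infty$ and $\Lambda/p^2\to0$. Thus
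\[
\liminf\ell\ge\delta\,(1-1/L)(1-12/R^2).
\]
Let $L,R\to\infty$ and $\delta\uparrow\rho$. The matching upper bound is \eqref{kant}, which completes the proof of Theorem~\ref{thm:none}.

\emph{Theorem~\ref{thm:const}.} Put $\varepsilon=(J-1)^2q/(2B\log2)$, so that $\varepsilon=o(\rho^2)$. Fix $a>0$, $L>1$ and $R>1$, and take $\delta=a\sqrt\varepsilon$. Then $\eta\le\bar\rho=O(\sqrt\varepsilon)$, and $\bar\rho\le\rho$ eventually. Since $\Xi\to1$ in probability with bounded second moment, $\pi_R\to0$. Use the first choice in \eqref{Lambda} with $\omega=(1+2/\sqrt q)^2\to1$. It gives
\[
\sqrt\Lambda/p=R\sqrt\omega\,(1-1/J)^2/\sqrt\varepsilon.
\]
The numerator in $\ell$ is $\{1+o(1)\}(1-L^{-2})(1-1/J)^2$, and the subtracted term is $O(\varepsilon)$. As $(1-1/J)^2\ge4/9$,
\[
\liminf\frac{\ell}{\sqrt\varepsilon}\ge\frac{1-L^{-2}}{R+9/(2a)}.
\]
Letting $a,L\to\infty$ and $R\downarrow1$ gives $\liminf\{\cR(B)-1\}/\varepsilon\ge1$. \qed

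\subsection{Proof of Proposition~\ref{prop:alg} and Upper Bounds in Theorem~\ref{thm:rate}}

\emph{One product.} Condition on the past, so that $u$ is fixed, and recall that $\|\Sigma\|\le2$. In the interactive version, $x_i$ has mean $u^\top X_i$ and variance at most $|u|^2/4$ given $X_i$. For a unit vector $a$, the Gaussian fourth moment bound gives
\[
E\{x_i^2(a^\top X_i)^2\}\le(12+\tfrac12)|u|^2.
\]
The second rounding adds covariance at most $|u|^2I/(4n)$. In the one-round version, the corresponding second moment is at most
\[
E\big[\{(u^\top X_i)^2+|u|^2/4\}\{(a^\top X_i)^2+1/4\}\big]\le14|u|^2.
\]
In both versions, therefore,
\begin{equation}\label{noise}
Ez=\Sigma u,\qquad\Cov(z)\preceq14|u|^2I/n.
\end{equation}
Writing a rounded centered variable of variance at most $2$ takes at most $4$ bits on average. So the one-round version uses at most $8pn$ bits, and step 1 of the interactive version uses at most $4Jn$. Since $nE|\widetilde z|^2/|u|^2\le4n+13p$, step 2 uses at most $2p+\sqrt{p(4n+13p)}\le7n$ bits. The bounds on the cost follow.

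\emph{The iteration.} Put $\xi^{(t)}=z^{(t)}-\Sigma u^{(t)}$. All iterates lie in the range of $P$, and $w=Su^*$. Hence
\[
u^{(t+1)}-u^*=(P-S)(u^{(t)}-u^*)-P\xi^{(t)},\qquad\|P-S\|\le\rho_0.
\]
Let $\alpha_t=\|E(u^{(t)}-u^*)(u^{(t)}-u^*)^\top\|$ and $c=1/(1-\rho_0)$. We have $\alpha_0=\|S^+\|\le c$. Suppose $\alpha_t\le c\gamma^t$. Then $E|u^{(t)}|^2\le2p(\alpha_t+\alpha_0)\le4pc$, and \eqref{noise} gives
\[
\|E\xi^{(t)}\xi^{(t)\top}\|\le56pc/n_t\le c\gamma^t(1-\rho_0^2)/2.
\]
Since $\xi^{(t)}$ is centered given the past, $\alpha_{t+1}\le c\gamma^t\{\rho_0^2+(1-\rho_0^2)/2\}=c\gamma^{t+1}$. This proves the first claim by induction.

Now $\widehat\vartheta-\widehat\vartheta_{or}=-U^\top\{\Sigma(u^{(t_*)}-u^*)+\xi^{(t_*)}\}$ has mean squared norm at most $5dc\gamma^{t_*}$. It is a function of $w$, $X$ and the coin, so it is independent of the centered vector $\widehat\vartheta_{or}-\vartheta$. As $\tr V\ge(1-\rho_0)d$, the risk bound follows. This proves Proposition~\ref{prop:alg}.

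\emph{Choice of $t_*$.} Let $\bar n=\min\{N-1,\,B/(8J)\}$ for the interactive version and $\bar n=\min\{N-1,\,B/(8Jq)\}$ for the one-round version. Below, $C$ depends only on $\rho_0$. If $n_0\le\bar n$, take the largest $t_*$ with $n_+\le\bar n$. Then
\[
\bar n<\sum_{t\le t_*+1}n_t\le Cp\gamma^{-t_*},
\]
so $\gamma^{t_*}\le Cp/\bar n$, and the excess risk is $O(p/\bar n)$. If $n_0>\bar n$, then $p/\bar n$ is bounded below and the same conclusion follows from \eqref{kant}. That inequality also bounds the minimax excess risk by $\rho^2/(1-\rho_0^2)$. This completes the proof of Theorem~\ref{thm:rate}. \qed

\subsection{Upper Bound in Theorem~\ref{thm:const}}\label{app:const}

Again let $\varepsilon=(J-1)^2q/(2B\log2)\to0$, and put $A=\Sigma-I_p$. Fix $\zeta\in(0,1/2)$ and a power of two $H\ge2$. Implied constants may depend on $\zeta$ and $H$, and all bounds are uniform in $\theta$ and $\Sigma\in\mathcal S_\rho$.

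First run \eqref{iter} with $\rho_0=1/2$, a budget of $\zeta B$ bits and at most $N/2$ of the vectors $X_i$. By the preceding subsection, its last iterate $u$ satisfies $U^\top u=0$ and $\|E(u-u^*)(u-u^*)^\top\|=O(\varepsilon)$. Since $E|u^*|^2=\tr S^+\le(J-1)q/(1-\rho)$,
\begin{equation}\label{pilot}
E|u|^2\le\{1+o(1)\}(J-1)q,\qquad q^{-1}E|U^\top A(u-u^*)|^2=O(\rho^2\varepsilon)=o(\varepsilon).
\end{equation}

Next assign to each source $k=\lfloor(1-2\zeta)B/(J\log_2H)\rfloor$ batches of $H$ unused vectors, all batches being disjoint. This is eventually possible because $N/B\to\infty$, and $k\to\infty$ because $\varepsilon\to0$. In each of its batches, source $l$ writes the index $i$ that maximizes $u_l^\top X_{il}$. This uses at most $(1-2\zeta)B$ bits in total.

Let $a_H$ be the expected maximum of $H$ independent standard normal variables. The variance of that maximum is at most one, by the Poincar\'e inequality. Condition on $u$, and suppose $u_l\ne0$. The variable $u_l^\top X_{il}/|u_l|$ is standard normal because $\Sigma_{ll}=I_q$. Regressing $X_i$ on it shows that a selected vector has covariance at most $\Sigma$, and that its $j$th block has mean $a_H\Sigma_{jl}u_l/|u_l|$. Let $\bar X^{(l)}$ be the average of the $k$ vectors selected by source $l$. Source $j$ computes
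\[
\widetilde z_j=a_H^{-1}\sum_{l\ne j}|u_l|\,\bar X^{(l)}_j.
\]
Given the past, $\widetilde z$ has mean $Au$. The $\bar X^{(l)}$ are conditionally independent, and
\[
U^\top\widetilde z=\frac{1}{a_H\sqrt J}\sum_l|u_l|\sum_{j\ne l}\bar X_j^{(l)},\qquad\text{so}\qquad
\Cov(U^\top\widetilde z\mid u)\preceq\frac{(1+\rho)(J-1)|u|^2}{Jka_H^2}\,I_q.
\]
By \eqref{pilot} and the choice of $k$,
\[
q^{-1}E|U^\top(\widetilde z-Au)|^2\le\{1+o(1)\}\,\varepsilon\,\frac{2\log H}{(1-2\zeta)a_H^2}.
\]

Finally, each source writes $\langle\widetilde z_j/(\zeta\sqrt\varepsilon)\rangle$. Let $z_j$ be this vector times $\zeta\sqrt\varepsilon$, and output $\widehat\vartheta=U^\top(y-z)$. Rounding adds at most $\zeta^2\varepsilon/4$ to the variance of each coordinate of $U^\top z$. Moreover,
\[
E|\widetilde z|^2\le\rho^2E|u|^2+pE|u|^2/(ka_H^2)=O(p).
\]
The last step therefore uses $O(p/\sqrt\varepsilon)=o(B)$ bits on average, and the total cost is eventually at most $B$.

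We have $\widehat\vartheta_{or}=U^\top(y-Au^*)$ and $\tr V\ge(1-\rho)q$. As before, $\widehat\vartheta-\widehat\vartheta_{or}$ is independent of $\widehat\vartheta_{or}-\vartheta$. Combining these facts with \eqref{pilot},
\[
\limsup\frac{\cR(B)-1}{\varepsilon}\le\frac{2\log H}{(1-2\zeta)a_H^2}+\frac{\zeta^2}{4}.
\]
Let $\zeta\downarrow0$ and $H\to\infty$, and use the classical limit $a_H^2/(2\log H)\to1$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Take the least $t_*$ with $5\gamma^{t_*}/(1-\rho_0)^2\le\varepsilon$, so that $n_+=O(p/\varepsilon)$. Given the data, the $X_k$ are independent $\mathcal N(0,\widehat\Sigma)$. Hence $(y-U\vartheta,X_1,\ldots,X_{n_+})$ converges in distribution to its counterpart in the Gaussian model.

The error $\widehat\vartheta-\vartheta$ is a fixed function of this vector and the rounding variables. At every $(u,X)$, the output of the subroutine is continuous for almost every value of the rounding variables. This includes the cases $u_l=0$ and $u=0$, because the rounded factors are locally bounded. The continuous mapping theorem and Proposition~\ref{prop:alg} give the first claim. The bound on the number of bits used only that the covariance of the $X_k$ has norm at most $2$. This holds for $\widehat\Sigma$ with probability tending to one. \qed

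\end{document}
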